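\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vpsi}{\boldsymbol{\Psi}}
\newcommand{\one}{\mathbf{1}}

\title{Constructing Parametric Koopman Decompositions\\ by Sorting States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Guo, Korda, Kevrekidis and Li that one finite dictionary and a continuous family of matrices can approximate the one-step evolution of given observables, uniformly over a compact set of parameters. We sort the states according to the first rational polynomial that approximates their response to the parameter. The indicator functions of the classes form the dictionary, and the polynomials form the columns of the matrix. The proof needs only the Weierstrass approximation theorem and countable additivity. Under the same hypotheses it also gives more: the matrix is polynomial in the parameter, and a single function of small norm bounds the error for all parameters at once.
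\end{abstract}

\noindent\textbf{Key words.} Koopman operator, parametric dynamics, dictionary, polynomial approximation

\smallskip
\noindent\textbf{MSC codes.} 47N70, 37N35, 41A10

\section{Introduction}
\label{sec:intro}

Many dynamical models contain parameters or inputs, and a useful surrogate has to be accurate for all of their admissible values. The Koopman operator~\cite{koopman} describes a non-linear system through its linear action on observables. Extended dynamic mode decomposition replaces this operator by a matrix acting on a finite dictionary, which may be prescribed~\cite{edmd} or learned~\cite{edmddl}. A parametric system has a whole family of Koopman operators, so one must ask whether a single dictionary can serve them all.

Guo, Korda, Kevrekidis and Li~\cite[Proposition~3.1]{guo} proved that it can, for the one-step evolution of finitely many observables. Their result is the theoretical basis of their learning method. Several other works study models of this kind. In~\cite{williams}, the matrix is expanded in fixed functions of the input, and in~\cite{haseli}, exact common invariant subspaces are characterized by an input-state separable form. Polynomial matrices are used for stochastic control in~\cite{iliakis}. For a fixed dictionary, \cite[Theorem~4.6]{tan} shows that their error, averaged over the parameter, approaches that of the best continuous matrix family. A lower bound on the error of a fixed shared dictionary is given in~\cite{krishnan}.

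The only proof of the existence theorem that we know of is the original one~\cite[Appendix~B]{guo}. It consists of two lemmas, an auxiliary proposition and a five-step argument, and it treats each \emph{parameter} as giving a function of the state. We exchange the two variables and treat each \emph{state} as giving a function of the parameter. Up to a small uniform error there are only countably many such functions, and finitely many of them account for all states outside a set of small measure. The dictionary and the matrix can then be written down directly.

The sorting device is classical. It is the usual way to approximate a measurable map into a separable space by a countably valued one, as in the proof of Pettis's measurability theorem~\cite{pettis}. It is also standard to regard a Carath\'eodory function as a map into a space of continuous functions~\cite[Chapter~4]{aliprantis}, and dictionaries of indicator functions go back to Ulam's method~\cite{ulam}. Our contribution is the observation that this device replaces the whole Hilbert space argument of~\cite{guo}. No result from these works is used in the proof.

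Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:approx} states the result, compares the proofs and draws some consequences. The complete proof is in Appendix~\ref{app:main}.

\section{Parametric systems and their Koopman operators}
\label{sec:setting}

We work in the setting of~\cite{guo}. The state space $X\subseteq\R^{N_x}$ carries a finite Borel measure $m$, and $\|\cdot\|$ is the norm of the real space $L^2=L^2(X,m)$. The parameters range over a non-empty set $U\subseteq\R^{N_u}$. The system is
\begin{equation}
\x_{n+1}=\f(\x_n,\uu_n),
\end{equation}
where $\f(\cdot,\uu):X\to X$ is Borel measurable for each $\uu\in U$. Its Koopman operators are given by
\begin{equation}
\Kcal(\uu)\phi(\x)=\phi(\f(\x,\uu)).
\end{equation}
We wish to predict a vector of observables $\g=(g_1,\dots,g_{N_y})^T$ with entries in $C_b(X)$, the space of bounded continuous functions. In~\cite{guo}, each $\Kcal(\uu)$ is also assumed to be a bounded operator on $L^2$. We do not need this assumption.

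We write $|\cdot|$ for the maximum norm of a vector, and use the Weierstrass theorem in the following form: if $U$ is compact, every continuous map $U\to\R^{N_y}$ is a uniform limit of polynomial maps with rational coefficients.

\section{Finite-dimensional approximation on a common dictionary}
\label{sec:approx}

\subsection{Existence of the approximation}

The first assertion below is~\cite[Proposition~3.1]{guo}, with the same hypotheses and conclusion. The second comes out of our proof with no further work. Both are proved in Appendix~\ref{app:main}.

\begin{proposition}
\label{prop:main}
Assume that $U$ is compact, that $g_1,\dots,g_{N_y}\in C_b(X)$, and that $\f(\x,\cdot):U\to X$ is continuous for $m$-almost every $\x$. Given $\varepsilon>0$, one can find a finite dictionary $\vpsi=(\psi_1,\dots,\psi_{N_\psi})^T$ with entries in $L^2$, vectors $\va_1,\dots,\va_{N_y}\in\R^{N_\psi}$ with $g_j=\va_j^T\vpsi$, and a continuous map $K:U\to\R^{N_\psi\times N_\psi}$ such that
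\begin{equation}
\label{eq:norm}
\|\Kcal(\uu)g_j-\va_j^TK(\uu)\vpsi\|\le\varepsilon
\qquad\text{for all } \uu\in U \text{ and all } j.
\end{equation}
Moreover, they can be chosen so that the entries of $K$ are polynomials and, for some function $\rho$ with $\|\rho\|\le\varepsilon$,
\begin{equation}
\label{eq:pointwise}
|g_j(\f(\x,\uu))-\va_j^TK(\uu)\vpsi(\x)|\le\rho(\x)
\qquad\text{for all } \x\in X,\ \uu\in U \text{ and all } j.
\end{equation}
\end{proposition}

Let us compare the two proofs. The argument of~\cite{guo} first shows, by dominated convergence, that $\uu\mapsto\Kcal(\uu)g_j$ is continuous in $L^2$. It builds an orthonormal basis and uses the strong convergence of the associated projections to treat finitely many parameters. It then passes to all of $U$ by uniform continuity, a finite cover and an $\varepsilon/3$ estimate. Finally, it must represent the projections by matrices that depend continuously on $\uu$. That route can be shortened by replacing the projections with a partition of unity on $U$, in the manner of Schauder~\cite{schauder}. One then still needs the continuity lemma, the cover and a construction of continuous weights.

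None of these steps occurs in our proof. The columns of $K$ are taken from a list of polynomials fixed in advance, so $K$ is automatically continuous. The error is uniform in $\uu$ by the definition of the classes. The only integral we estimate is that of a function with two values. Even the Weierstrass theorem serves only to supply a countable dense set of continuous functions on $U$, and can be avoided (Remark~\ref{rem:dense}).

The two arguments also use different information. Take $X=[0,1)$ with Lebesgue measure, $U=[0,1]$, $f(x,u)=x+u \bmod 1$ and $g(x)=x$. For each $x\in(0,1)$, the response $g(f(x,\cdot))$ jumps by $1$ at $u=1-x$. This system therefore lies outside the hypotheses of Proposition~\ref{prop:main}, and \eqref{eq:pointwise} with continuous $K$ would force $\rho\ge1/2$ on $(0,1)$. Yet $u\mapsto\Kcal(u)g$ is continuous in $L^2$. Thus $L^2$ continuity, which suffices for \eqref{eq:norm}, cannot by itself yield \eqref{eq:pointwise}.

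\subsection{Consequences for prediction and control}

\paragraph{Choice of dictionary.}
Proposition~\ref{prop:main}, like the original statement, allows any dictionary in $L^2$, and our construction uses indicator functions. The proof in~\cite{guo} happens to draw its dictionary from a prescribed complete sequence in $C_b(X)$. This freedom is not lost, as we check in Appendix~\ref{app:cor}.

\begin{corollary}
\label{cor:dict}
Under the hypotheses of Proposition~\ref{prop:main}, let $D$ be any set of functions whose span is dense in $L^2$. Then \eqref{eq:norm} can be achieved with a polynomial $K$ and a dictionary consisting of $g_1,\dots,g_{N_y}$ and finitely many members of $D$.
\end{corollary}

Since orthogonal projection gives the best approximation, the projection of $\Kcal(\uu)g_j$ onto the span of this dictionary also has error at most $\varepsilon$ for every $\uu$.

\paragraph{Feedback control.}
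In \eqref{eq:norm}, the same parameter is applied at every state. In \eqref{eq:pointwise}, we may substitute any feedback law $\uu=\kappa(\x)$ with values in $U$. Hence one model has one-step error at most $\rho(\x)$ under all feedback laws simultaneously. As in~\cite{guo}, these estimates concern one step of the observables $\g$. They do not assert that the whole span of $\vpsi$ is approximately invariant.

\section{Conclusion}

A common dictionary and a continuous parametric Koopman matrix can be obtained by grouping states that respond to the parameter in nearly the same way. This proves the approximation theorem of~\cite{guo} in full, with no auxiliary lemma, and strengthens its conclusion. Like the original argument, it gives no bound on the size of the dictionary.

\appendix

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

\begin{proof}
Put $M=\sup_X|\g|$ and $\delta=\varepsilon/\sqrt{m(X)+1}$. Let $X_0$ be a Borel set of full measure such that $\f(\x,\cdot)$ is continuous for every $\x\in X_0$. List the polynomial maps $\R^{N_u}\to\R^{N_y}$ with rational coefficients as $\p_1,\p_2,\dots$.

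\medskip
\noindent\textbf{Step 1: Sort the states.}
For $\x\in X_0$ the map $\uu\mapsto\g(\f(\x,\uu))$ is continuous, so the Weierstrass theorem gives an index $i$ with
\begin{equation}
\label{eq:close}
|\g(\f(\x,\uu))-\p_i(\uu)|\le\delta\qquad\text{for all }\uu\in U.
\end{equation}
Let $A_i$ be the set of $\x\in X_0$ for which $i$ is the least such index. These sets are Borel, because by continuity it is enough to test \eqref{eq:close} on a fixed countable dense subset of $U$. They partition $X_0$ and $m$ is finite, so for some $r\ge1$ the remainder $R=X\setminus(A_1\cup\dots\cup A_r)$ satisfies $M^2m(R)\le\delta^2$.

\medskip
\noindent\textbf{Step 2: Read off the model.}
Let $N_\psi=N_y+r$, let $\va_j$ be the $j$th coordinate vector, and set
\begin{equation}
\label{eq:model}
\vpsi=\begin{bmatrix}\g\\ \one_{A_1}\\ \vdots\\ \one_{A_r}\end{bmatrix},
\qquad
K(\uu)=\begin{bmatrix}
O_{N_y\times N_y} & \p_1(\uu)\ \cdots\ \p_r(\uu)\\
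O_{r\times N_y} & O_{r\times r}
\end{bmatrix},
\end{equation}
where $O$ denotes a zero block. The entries of $\vpsi$ are bounded and Borel, hence in $L^2$. Also $g_j=\va_j^T\vpsi$, and $K$ is polynomial.

The prediction $\va_j^TK(\uu)\vpsi(\x)$ is the $j$th entry of $\p_i(\uu)$ if $\x\in A_i$ with $i\le r$, and is $0$ if $\x\in R$. So \eqref{eq:pointwise} holds with $\rho=\delta$ on $X\setminus R$ and $\rho=M$ on $R$. Finally,
\[
\|\rho\|^2\le\delta^2m(X)+M^2m(R)\le\delta^2\,(m(X)+1)=\varepsilon^2,
\]
which also gives \eqref{eq:norm}.
\end{proof}

\begin{remark}
\label{rem:dense}
If $K$ is only required to be continuous, any uniformly dense sequence of continuous maps can replace the $\p_i$, and the Weierstrass theorem is not needed. In each coordinate, one may use the familiar Lipschitz envelopes
\[
\uu\mapsto\min_{1\le k\le s}\,\bigl(q_k+L|\uu-\vv_k|\bigr),
\]
where $s$ and $L$ are positive integers, the $q_k$ are rational, and the $\vv_k$ lie in a fixed countable dense subset of $U$. To see that they are dense, let $h:U\to\R$ be continuous and let $\eta>0$. Since $h$ is bounded and uniformly continuous, there is an $L$ with $|h(\uu)-h(\vv)|\le\eta+L|\uu-\vv|$ on $U$. Choose the $\vv_k$ to form an $\eta/L$-net of $U$, and choose $|q_k-h(\vv_k)|\le\eta$. Every term of the minimum is then at least $h(\uu)-2\eta$, and the term with $\vv_k$ nearest to $\uu$ is at most $h(\uu)+4\eta$.
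\end{remark}

\section{Proof of Corollary~\ref{cor:dict}}
\label{app:cor}

\begin{proof}
Take the model \eqref{eq:model} for the tolerance $\varepsilon/2$, and let $C=1+\max_{\uu\in U}\sum_{i\le r}|\p_i(\uu)|$. Choose $\phi_1,\dots,\phi_s\in D$ and real numbers $c_{ik}$ such that
\[
\Bigl\|\one_{A_i}-\sum_{k\le s}c_{ik}\phi_k\Bigr\|\le\frac{\varepsilon}{2C},
\qquad i=1,\dots,r.
\]
In \eqref{eq:model}, replace the indicator functions by $\phi_1,\dots,\phi_s$, and replace the columns $\p_i$ by the $s$ columns $\sum_{i\le r}c_{ik}\p_i$, resizing the zero blocks and the $\va_j$. The $j$th prediction changes by
\[
\sum_{i\le r}\bigl(\p_i(\uu)\bigr)_j\Bigl(\sum_{k\le s}c_{ik}\phi_k-\one_{A_i}\Bigr),
\]
which has norm at most $\varepsilon/2$ for every $\uu\in U$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aliprantis}
C.~D. Aliprantis and K.~C. Border, \emph{Infinite Dimensional Analysis: A Hitchhiker's Guide}, 3rd ed., Springer, 2006.

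\bibitem{guo}
Y.~Guo, M.~Korda, I.~G. Kevrekidis, and Q.~Li, \emph{Learning parametric Koopman decompositions for prediction and control}, arXiv:2310.01124, 2023.

\bibitem{haseli}
M.~Haseli and J.~Cort\'es, \emph{Modeling nonlinear control systems via Koopman control family: universal forms and subspace invariance proximity}, arXiv:2307.15368, 2023.

\bibitem{iliakis}
E.~Iliakis, W.~G.~Y. Tan, L.~Wu, J.~Drgo\v{n}a, and R.~D. Braatz, \emph{Polynomial parametric Koopman operators for stochastic MPC}, arXiv:2604.00935, 2026.

\bibitem{koopman}
B.~O. Koopman, \emph{Hamiltonian systems and transformation in Hilbert space}, Proc. Natl. Acad. Sci. USA, 17 (1931), pp.~315--318.

\bibitem{krishnan}
K.~G. Krishnan and S.~A. Deka, \emph{Policy-conditioned Koopman representations for parameterized closed-loop systems}, arXiv:2611.18451, 2026.

\bibitem{edmddl}
Q.~Li, F.~Dietrich, E.~M. Bollt, and I.~G. Kevrekidis, \emph{Extended dynamic mode decomposition with dictionary learning: a data-driven adaptive spectral decomposition of the Koopman operator}, Chaos, 27 (2017), 103111.

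\bibitem{pettis}
B.~J. Pettis, \emph{On integration in vector spaces}, Trans. Amer. Math. Soc., 44 (1938), pp.~277--304.

\bibitem{schauder}
J.~Schauder, \emph{Der Fixpunktsatz in Funktionalr\"aumen}, Studia Math., 2 (1930), pp.~171--180.

\bibitem{tan}
W.~G.~Y. Tan, E.~Iliakis, L.~Wu, J.~Drgo\v{n}a, and R.~D. Braatz, \emph{A Koopman--polynomial chaos framework for SMPC of nonlinear stochastic processes}, arXiv:2610.24105, 2026.

\bibitem{ulam}
S.~M. Ulam, \emph{A Collection of Mathematical Problems}, Interscience, 1960.

\bibitem{williams}
M.~O. Williams, M.~S. Hemati, S.~T.~M. Dawson, I.~G. Kevrekidis, and C.~W. Rowley, \emph{Extending data-driven Koopman analysis to actuated systems}, IFAC-PapersOnLine, 49 (2016), pp.~704--709.

\bibitem{edmd}
M.~O. Williams, I.~G. Kevrekidis, and C.~W. Rowley, \emph{A data-driven approximation of the Koopman operator: extending dynamic mode decomposition}, J. Nonlinear Sci., 25 (2015), pp.~1307--1346.

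\end{thebibliography}

\end{document}
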